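# A Short Proof of the Guarantees of Property Checking through Learning for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mayr, Yovine and Visca check requirements of a recurrent neural network by learning an automaton for its set of violations with the Bounded-$L^*$ algorithm. Their main theorem bounds the error of this automaton, even if its last equivalence test fails, and states that a reported violation is never a false alarm. This paper gives a short proof that invokes no result on automata learning. One identity shows that their error bound, defined as a maximum over iterations, is always attained at the first iteration. The number of iterations therefore need not be bounded, and a counting argument gives the error guarantee. The absence of false alarms follows by running the algorithm on the empty language. The proof keeps the original constants and covers all possible numbers of test disagreements simultaneously.

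**Keywords:** recurrent neural networks; probably approximately correct learning; black-box property checking

## 1. Introduction

A recurrent neural network (RNN) that classifies sequences defines a language $C$. Many requirements on the network say that a derived language $\Psi(C)$ is empty. For example, $C$ is included in a property $P$ exactly when $C\cap\overline P$ is empty. Property checking through learning [1,2] examines such a requirement by learning a deterministic finite automaton (DFA) for $\Psi(C)$.

Since $\Psi(C)$ need not be regular, Angluin's algorithm $L^*$ [3] may run forever. Bounded-$L^*$ [4] stops when the hypothesis becomes too large, so it may return a DFA that has failed its last test. Mayr, Yovine and Visca showed that this output still carries guarantees [1, Theorems 1 and 2].

Their error analysis sums over $n$ iterations, where $n$ is the bound on the number of states. It therefore needs the fact that each counterexample forces a new state, which comes from Angluin's minimality theorem for observation tables. Their argument that alarms are real traces accepting states back to membership queries, and treats an empty output separately.

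The proof given here needs neither of these arguments. It also yields a stronger statement. The calculation in [1] concerns one fixed number of disagreements, whereas a single exceptional event of probability less than $\delta$ suffices for all of them.

Section 2 fixes notation. Section 3 describes the algorithm and contains the whole proof. Section 4 checks that the statement has its full strength. Section 5 discusses related work, and Section 6 concludes.

## 2. Probably Approximately Correct Learning

Let $\Sigma$ be a finite alphabet, $\lambda$ the empty word, and $\mathcal D$ a probability distribution on $\Sigma^*$. A DFA is identified with its language. The *error* of a DFA $A$ with respect to a target $C\subseteq\Sigma^*$ is

$$\mathcal E_{\mathcal D,C}(A)=\mathbb P_{x\sim\mathcal D}[x\in A\oplus C],$$

where $\oplus$ is symmetric difference. In probably approximately correct (PAC) learning [5], the random output of a learner is an *$(\epsilon,\delta)$-approximation* of $C$ if its error exceeds $\epsilon$ with probability less than $\delta$. When the error bound is computed from the run, the meaning is the same: the probability that the run reports a bound smaller than the true error is less than $\delta$.

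Throughout, $\epsilon,\delta\in(0,1)$ and the integer $n\ge1$ are fixed.

## 3. Property Checking with Bounded-$L^*$

### 3.1. The Algorithm

Bounded-$L^*$ [1, Algorithm 1] keeps a table whose entry in row $u$ and column $v$ is $1$ if $uv$ belongs to the target and $0$ otherwise. Initially there is one upper row $\lambda$, one lower row for each letter, and one column $\lambda$. Iteration $i=1,2,\dots$ has three steps.

1. **Hypothesis.** The table is extended, if necessary, until it is *closed* (each lower row equals an upper row) and *consistent* (equal upper rows have equal successor rows under each letter). It then defines a DFA $A_i$. The states are the distinct upper rows, and those with a $1$ in column $\lambda$ are accepting.

2. **Test.** The algorithm makes
$$\mu_i=\left\lceil\frac{i\ln2-\ln\delta}{\epsilon}\right\rceil\tag{1}$$
fresh independent draws from $\mathcal D$. Let $K_i$ be the number of *divergences*, that is, of draws on which $A_i$ and the target disagree.

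3. **Decision.** If $K_i=0$ or $A_i$ has at least $n$ states, the algorithm returns $A=A_i$, with $K=K_i$ divergences. Otherwise it adds a counterexample to the table and continues.

The statements in [1] also mention a bound $\ell$ on the length of sampled words. This is part of the choice of $\mathcal D$, which is arbitrary here. As in [1], the guarantees concern runs that return, so any event involving $A$ or $K$ includes termination.

### 3.2. The Approximation Error

The error bound of [1] for $k$ divergences is

$$\tilde\epsilon(k)=\max_{1\le i\le n}\phi_i(k),\qquad\text{where}\qquad \phi_i(k)=\frac{\mu_i\epsilon+\ln\binom{\mu_i}{k}}{\mu_i-k}.\tag{2}$$

It is defined for integers $0\le k<\mu_1$.

**Lemma 1.** *For $0\le k<\mu_1$ and every $i\ge1$, we have $\phi_i(k)\le\phi_1(k)=\tilde\epsilon(k)$.*

**Proof.** Put $s=\mu_i-k$. Since $\binom{k+s}{k}=\prod_{j=1}^s(1+k/j)$,

$$\phi_i(k)=\epsilon\Big(1+\frac ks\Big)+\frac1s\sum_{j=1}^s\ln\Big(1+\frac kj\Big).$$

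Both terms are nonincreasing in $s$, the second being the running average of a nonincreasing sequence. The smallest $s$ occurs at $i=1$. $\square$

**Theorem 1.** *For every target $C$, the output of Bounded-$L^*$ satisfies*

$$\mathbb P\big[K<\mu_1\ \text{ and }\ \mathcal E_{\mathcal D,C}(A)>\tilde\epsilon(K)\big]<\delta.\tag{3}$$

**Proof.** Call iteration $i$ *bad* if its test takes place, $K_i<\mu_1$, and $\mathcal E_{\mathcal D,C}(A_i)>\tilde\epsilon(K_i)$. Condition on any history leading up to this test. This fixes $p=\mathcal E_{\mathcal D,C}(A_i)$. Let $k$ be the largest integer in $[0,\mu_1)$ with $\tilde\epsilon(k)<p$. If there is none, the iteration cannot be bad.

A bad iteration has $K_i\le k$, so $A_i$ is correct on some set of $\mu_i-k$ of the $\mu_i$ draws. By a union bound over these sets, this has probability at most

$$\binom{\mu_i}{k}(1-p)^{\mu_i-k}<\binom{\mu_i}{k}e^{-\phi_i(k)(\mu_i-k)}=e^{-\epsilon\mu_i}\le2^{-i}\delta.$$

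The first step uses $1-p\le e^{-p}$ and $p>\tilde\epsilon(k)\ge\phi_i(k)$, from Lemma 1. The other two are (2) and (1).

Averaging over histories and summing over all $i\ge1$, the probability that some iteration is bad is less than $\delta$. In the event (3), the last iteration is bad. $\square$

This proof uses only step 2 of the algorithm. It thus applies to every learner that uses these tests, whatever its stopping rule and whichever tested hypothesis it returns.

### 3.3. The Guarantees for the RNN

The following is the main theorem of [1], numbered Theorem 2 there as well.

**Theorem 2.** *Let $C,\Psi(C)\subseteq\Sigma^*$, and run Bounded-$L^*$ with target $\Psi(C)$. If it returns a DFA $A$ with $K$ divergences and $\tilde\epsilon(K)\in(0,1)$, then:*

1. *$A$ is an $(\tilde\epsilon(K),\delta)$-approximation of $\Psi(C)$. That is, the probability of such a return with $\mathcal E_{\mathcal D,\Psi(C)}(A)>\tilde\epsilon(K)$ is less than $\delta$.*
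2. *If $A\ne\emptyset$ or $K>0$, then $\Psi(C)\ne\emptyset$.*

**Proof.**

1. Apply Theorem 1 to the target $\Psi(C)$.
2. Suppose $\Psi(C)=\emptyset$. The initial table contains only zeros, so it is closed and consistent, and $A_1=\emptyset$. This hypothesis equals the target, so the algorithm returns $A=\emptyset$ with $K=0$. $\square$

## 4. Strength of the Statement

The proof is now complete. The two remarks below only confirm that nothing was lost in making the statement of [1] precise.

### 4.1. The Meaning of the Confidence

For every fixed $k<\mu_1$, inequality (3) implies

$$\mathbb P\big[K=k\ \text{ and }\ \mathcal E_{\mathcal D,C}(A)>\tilde\epsilon(k)\big]<\delta.$$

This is the event estimated in [1, Equations (8)–(11)]. Inequality (3) says that even the sum of these probabilities over $k$ is less than $\delta$.

The condition $K=k$ can be neither dropped nor conditioned on. Take $\Sigma=\{a\}$, $C=\{aa\}$, $n=1$, $\epsilon=1/4$, and $\mathcal D$ uniform on $\{\lambda,aa\}$. Every run returns $A=\emptyset$, whose error is $1/2>\tilde\epsilon(0)$, and $K=0$ has positive probability.

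### 4.2. The Range of Divergences

One might extend $\tilde\epsilon$ to $\mu_1\le k<\mu_n$ by omitting the undefined terms from the maximum. This adds no case with $\tilde\epsilon(k)<1$.

Indeed, choose $2\le j\le n$ with $\mu_{j-1}\le k<\mu_j$, and put $s=\mu_j-k$. Then $s\le\lceil(\ln2)/\epsilon\rceil\le\mu_1\le k$, so

$$\binom{\mu_j}{k}\ge\binom{2s}{s}=\prod_{t=1}^s\Big(4-\frac2t\Big)\ge3^{s-1}.$$

Since $\epsilon\mu_j>2\ln2>1$, it follows that $\phi_j(k)>(1+(s-1))/s=1$.

## 5. Related Work

The closest work is that of Mayr, Yovine and Visca [1], to whom the theorem and the bound (2) are due. It builds on Bounded-$L^*$ [4] and on the checking method of [2]. I know of no other proof of their theorem. The use of $1-p\le e^{-p}$, the cancellation against $\phi_i$, and the geometric sum are common to their proof and this one. Their calculation is already short, and the simplification lies in the arguments needed around it, as Table 1 shows.

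**Table 1.** Ingredients of the two proofs.

| Task | In [1] | Here |
|---|---|---|
| Ensure $\phi_i\le\tilde\epsilon$ at every executed iteration | At most $n$ iterations, implicitly from the theory of observation tables in [3] | The identity in Lemma 1 |
| Bound the risk of one test | The binomial law, for one fixed $k$ | A union bound, covering all $k$ |
| Exclude false alarms | Proposition 4, Corollary 2 and a case distinction | One run on the empty target |

The probabilistic ideas are classical. The sample sizes (1) and the allocation of risk $2^{-i}\delta$ to test $i$ are Angluin's [3]. The count $\binom mk(1-p)^{m-k}$ is familiar from the sample compression bounds of Littlestone and Warmuth [6] and Floyd and Warmuth [7]. Passing to the largest misleading count is the usual argument behind the confidence limits of Clopper and Pearson [8] and the test set bound presented by Langford [9]. Those limits are numerically sharper than (2). Deriving Theorem 1 from them would still require a tail estimate, the sum over iterations, and the comparison of $\phi_i$ with $\tilde\epsilon$. None of these results is assumed above.

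Sampled equivalence tests also appear in the program verification method of Chen et al. [10] and in the extraction of tree automata from neural acceptors by da Silva and Yovine [11]. Both use Angluin's guarantee for a hypothesis that passes its test, which corresponds to $K=0$. Khmelnitsky et al. [12] verify RNNs by a different procedure, which combines automata learning with statistical model checking.

## 6. Conclusions

The guarantees of property checking with Bounded-$L^*$ rest on two features of the algorithm: every hypothesis is tested on fresh draws, and the empty target is learned at the first iteration. The error bound equals $\phi_1(K)$, so it does not depend on the limit on the number of states. With probability greater than $1-\delta$, it holds at once for every tested hypothesis for which it is defined.

## References

1. Mayr, F.; Yovine, S.; Visca, R. Property Checking with Interpretable Error Characterization for Recurrent Neural Networks. *Mach. Learn. Knowl. Extr.* **2021**, *3*, 205–227.
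2. Mayr, F.; Visca, R.; Yovine, S. On-the-fly Black-Box Probably Approximately Correct Checking of Recurrent Neural Networks. In *CD-MAKE 2020*; LNCS 12279; Springer, 2020; pp. 343–363.
3. Angluin, D. Learning Regular Sets from Queries and Counterexamples. *Inf. Comput.* **1987**, *75*, 87–106.
4. Mayr, F.; Yovine, S. Regular Inference on Artificial Neural Networks. In *CD-MAKE 2018*; Springer, 2018; pp. 350–369.
5. Valiant, L.G. A Theory of the Learnable. *Commun. ACM* **1984**, *27*, 1134–1142.
6. Littlestone, N.; Warmuth, M.K. Relating Data Compression and Learnability. Unpublished manuscript, 1986.
7. Floyd, S.; Warmuth, M.K. Sample Compression, Learnability, and the Vapnik-Chervonenkis Dimension. *Mach. Learn.* **1995**, *21*, 269–304.
8. Clopper, C.J.; Pearson, E.S. The Use of Confidence or Fiducial Limits Illustrated in the Case of the Binomial. *Biometrika* **1934**, *26*, 404–413.
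9. Langford, J. Tutorial on Practical Prediction Theory for Classification. *J. Mach. Learn. Res.* **2005**, *6*, 273–306.
10. Chen, Y.-F.; Hsieh, C.; Lengál, O.; Lii, T.-J.; Tsai, M.-H.; Wang, B.-Y.; Wang, F. PAC Learning-Based Verification and Model Synthesis. *arXiv* **2015**, arXiv:1511.00754.
11. da Silva, J.P.; Yovine, S. Learning of Tree Automata Applied to Neural Language Acceptors. *arXiv* **2026**, arXiv:2611.10147.
12. Khmelnitsky, I.; Neider, D.; Roy, R.; Barbot, B.; Bollig, B.; Finkel, A.; Haddad, S.; Leucker, M.; Ye, L. Property-Directed Verification of Recurrent Neural Networks. *arXiv* **2020**, arXiv:2009.10610.
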